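# Semidefinite bounds for norm-constrained nonconvex quadratic optimization: the type-2 barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semidefinite programming (SDP) bounds for maximizing an indefinite quadratic form over the unit ball $K$ of an arbitrary norm on $\mathbb R^n$. We prove that every SDP relaxation of size $r\ge n$ whose feasible set does not depend on the objective has worst-case ratio at least $T_K^2/(\log r)^C$. Here $T_K$ is the type-2 constant of the norm and $C$ is absolute. No symmetry of the norm and no complexity hypothesis is assumed. Relaxations of polynomial size attain this bound, up to polylogarithmic factors, for all symmetric norms, all unitarily invariant norms, and all constraints $\|Hx\|_p\le1$ with $1\le p\le2$. The proof shows that gaps of the doubly nonnegative relaxation over the $\ell_1$ ball pass to every small SDP and to every norm of large type-2 constant.

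**Keywords.** Quadratic programming, semidefinite programming, $\ell_1$ unit ball, extended formulation, type-2 constant.

**Mathematics Subject Classification.** 90C20, 90C22, 46B07.

## 1. Introduction

The quality of SDP bounds for nonconvex quadratic programs depends strongly on the feasible set. Nesterov [12] obtained constant relative accuracy over the $\ell_p$ ball for $p\ge2$. For the problem over the $\ell_1$ ball, denoted by QPL1($Q$), Pinar and Teboulle [13] studied a direct SDP bound. Xia [20] identified it with the optimal d.c. bound and showed that it is dominated by the doubly nonnegative relaxation
$$\mathrm{DNN}(\widetilde Q):\quad\max\{\widetilde Q\bullet Y:\ e^TYe=1,\ Y\succeq0,\ Y\ge0\},$$
where $A=[I\ \ {-I}]$ and $\widetilde Q=A^TQA$. He also compared two bounds for QPL2L1($Q$), the $\ell_1$ relaxation of sparse principal component analysis.

Such comparisons leave open how good an SDP bound can be, and which property of the feasible set decides this. We study these questions for
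$$\mathrm{QP}_K(Q):\quad\max\{x^TQx:\ x\in K\},$$
where $K$ is the unit ball of any norm $\|\cdot\|_K$ on $\mathbb R^n$ and $Q$ is any symmetric matrix. We use the standard model of relaxation, see [11].

**Definition 1.1.** An *SDP relaxation of size $r$* for $K$ consists of an affine subspace $\mathcal A\subseteq\mathcal S^r$, positive semidefinite matrices $Z_x\in\mathcal A$ for $x\in K$, and affine functions $c_Q$ for $Q\in\mathcal S^n$, such that $c_Q(Z_x)=x^TQx$. Its bound is
$$\mathrm{sdp}(Q)=\sup\{c_Q(Z):\ Z\in\mathcal A,\ Z\succeq0\}.$$
Its *ratio* is the least $\alpha$ such that $\mathrm{sdp}(Q)\le\alpha\,v(\mathrm{QP}_K(Q))$ for all $Q$. We denote by $\rho(K,r)$ the infimum of the ratios of relaxations of size at most $r$.

The feasible set may depend arbitrarily on $K$, but not on $Q$. The bounds above and all levels of the Lasserre hierarchy are of this kind.

The *type-2 constant* $T_K$ is the least $T$ such that
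$$\mathbb E\Big\|\sum_ig_iy_i\Big\|_K^2\le T^2\sum_i\|y_i\|_K^2$$
for all finite families $y_i\in\mathbb R^n$, where the $g_i$ are independent standard Gaussians. Our main result is the following.

**Theorem 1.2.** *There is an absolute constant $C$ such that, for every norm on $\mathbb R^n$ and all $r\ge n\ge4$,*
$$\rho(K,r)\ge\frac{T_K^2}{(\log r)^C}.$$

The bound is sharp for several large classes of norms.

**Theorem 1.3.** *We have $\rho(K,n^C)\le CT_K^2\log^4n$ in each of the following cases:*

1. *$\|x\|_K$ is the $\ell_p$ norm or the Schatten $p$-norm of $Hx$, where $H$ is an injective linear map and $1\le p\le2$;*
2. *the norm is symmetric (invariant under signed permutations), or is a unitarily invariant norm on square matrices.*

**Corollary 1.4.** *For $r>n\ge4$, we have $\beta/(\log r)^C\le\rho(K,r)\le\beta$ in the following cases.*

| Constraint | $\beta$ |
|---|---|
| $\lVert x\rVert_p\le1$, with $1\le p\le2$ | $n^{2/p-1}$ |
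| $\lVert x\rVert_2\le1$ and $\lVert x\rVert_1^2\le k$, with $k\in\{1,\dots,n\}$ | $n/k$ |
| nuclear norm of a $d\times d$ matrix at most $1$ | $d$ |

The first line contains QPL1($Q$). The second is QPL2L1($Q$) with the sphere replaced by the ball.

The role of type 2 was discovered by Bhattiprolu, Lee and Naor [4]. They gave approximation algorithms for several families of norms of bounded type-2 constant, including those in Theorem 1.3(2). Under the Small Set Expansion Hypothesis, they ruled out constant-factor algorithms when $T_K$ grows polynomially. Theorem 1.2 is an unconditional and quantitatively sharp counterpart for SDP relaxations.

For the $\ell_1$ ball, Bandeira, Mixon and Steinerberger [1] proved, in an equivalent form, that the DNN bound can have ratio $\Omega(\sqrt n)$. Bhattiprolu [3] proved hardness within $2^{\log^{1-\varepsilon}n}$ unless NP has randomized quasipolynomial algorithms. Lower bounds against all small SDPs originate with Lee, Raghavendra and Steurer [11], and exponential bounds for constraint satisfaction appear in [8]. We need a lifting lemma over a large alphabet whose cost is only linear in the alphabet size, and we prove one below.

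Section 2 constructs an instance with a nearly linear DNN gap. Section 3 transfers DNN values to arbitrary relaxations. Section 4 places the instance inside an arbitrary norm and proves the results above. Section 5 concludes.

We write $v(\cdot)$ for the optimal value, $\mathcal S^n$ for the symmetric matrices, $X\bullet Y=\operatorname{tr}(XY^T)$, $e$ for the all-ones vector, and $\mathrm{Card}(x)$ for the number of nonzero entries of $x$. For matrices, $\|\cdot\|$ is the spectral norm and $\circ$ is the entrywise product. We take $\log$ to base 2, and $C$ denotes absolute constants that may vary. The Gaussian width of a set is $w(\mathcal T)=\mathbb E\sup_{x\in\mathcal T}g^Tx$. Standard probabilistic inequalities can be found in [14, 18, 19].

## 2. The DNN bound for QPL1($Q$)

In this section, we construct a form that is negative on all moderately sparse vectors and yet has a substantial DNN value.

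**Proposition 2.1.** *There is an absolute constant $c_0$ such that, for all large $m$ and $0<\eta\le(\log m)^{-c_0}$, some $Q_0\in\mathcal S^m$ satisfies $\|Q_0\|\le1$, $v(\mathrm{DNN}(\widetilde Q_0))\ge\eta$, and*
$$x^TQ_0x\le-\eta\|x\|_2^2\quad\text{whenever }\mathrm{Card}(x)\le\eta m.\tag{2.1}$$

The construction is suggested by the positive definite kernels on trees of Haagerup [7], which extend beyond the range allowed by the spectrum. We show that such positivity survives on small subsets of a sparse random graph.

### 2.1. A sparse random matrix

Put $L=\lceil\log m\rceil$, $d=L^c$ and $\delta=d^{-1/4}$, where $c$ is a large constant. In this section, $a\lesssim b$ and $a=\widetilde O(b)$ mean $\|a\|\le L^Cb$ with $C$ independent of $c$. We choose $c$ last, so that each $\widetilde O(\delta)$ is below any required power of $1/L$.

Fix a graph $\Gamma$ on $m$ vertices, with adjacency matrix $dP$, such that:

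- (G1) all degrees are $d+O(\sqrt{dL})$;
- (G2) $\|Py\|_2\lesssim d^{-1/2}\|y\|_2+m^{-1/2}\|y\|_1$ for all $y$;
- (G3) every set of $t\le m/d^4$ vertices spans at most $3t/2$ edges.

A random graph with edge probability $d/m$ has these properties with probability tending to one. Indeed, (G1) and (G2) follow from the Chernoff and matrix Bernstein inequalities, and (G3) fails with probability at most $\sum_{t\le m/d^4}(Cd^{3/2}\sqrt{t/m})^t$.

Let $W$ be symmetric, with independent $N(0,1/d)$ entries on the edges of $\Gamma$ and zeros elsewhere. Define the Chebyshev polynomials $U_j=U_j(W)$ by $U_0=I$, $U_1=W$ and $U_{j+1}=WU_j-U_{j-1}$. Their generating function $(I-zW+z^2I)^{-1}$ gives
$$U_j(W)-U_j(W')=\sum_{a+b=j-1}U_a(W)(W-W')U_b(W').\tag{2.2}$$

By [2, Theorem 1.1], for $0<\varepsilon\le1/2$,
$$\mathbb E\|W\|\le(1+\varepsilon)\Big(2\sigma+6\sqrt{\ln m/(d\ln(1+\varepsilon))}\Big),$$
where $\sigma^2$ is the largest row sum of the variances. Taking $\varepsilon=(L/d)^{1/3}$ gives $\mathbb E\|W\|\le2+O((L/d)^{1/3})$. By Gaussian concentration, $\|W\|$ exceeds its mean by $t$ with probability at most $\exp(-dt^2/4)$.

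Call $W$ *regular* if
$$\|W\|\le2+\delta,\qquad |W_{uv}|\le L/\sqrt d,\qquad \sum_vW_{uv}^2\le1+\delta\quad\text{for all indices}.$$
This holds with probability tending to one. Let $\Lambda=\max_{j\le2L+1}\|U_j\|$. Since $|U_j(t)|\le(j+1)\exp(j\sqrt\xi)$ for $|t|\le2+\xi$, we have $\mathbb E\Lambda^8\lesssim1$, and $\Lambda\lesssim1$ for regular $W$.

Call $x$ *$s$-flat* if $x\in\{0,\pm s^{-1/2}\}^m$ and $\mathrm{Card}(x)\le s$.

**Lemma 2.2.** *For $1\le j\le2L+1$, every vertex $v$, and every $s$-flat $x$ with $s\le m/d$,*
$$\mathbb E\,U_j(v,v)^2\lesssim1/d,\qquad\mathbb E\|U_jx\|_4^4\lesssim1/(ds).$$

*Proof.* Put $H_a=U_a\circ U_a$, whose row sums are at most $\Lambda^2$, and $y_b=(U_bx)\circ(U_bx)$. Differentiate with respect to the standard Gaussian edge variables. By (2.2) and Cauchy–Schwarz,
$$\|\nabla(U_jx)_v\|_2^2\le2j\sum_{a+b=j-1}(H_aPy_b)_v.\tag{2.3}$$
Since $\|Py_b\|_\infty\le\Lambda^2/d$, the Poincaré inequality with $x=e_v$ gives $\operatorname{Var}U_j(v,v)\lesssim1/d$.

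Let $\mu_j(v)=\mathbb EU_j(v,v)$. Gaussian integration by parts gives
$$\mathbb E(WU_j)(v,v)=\frac1d\sum_{u\sim v}\sum_{a+b=j-1}\mathbb E\big[U_a(u,u)U_b(v,v)+U_a(u,v)U_b(u,v)\big].$$
Hence, entrywise,
$$\mu_{j+1}+\mu_{j-1}=\sum_{a+b=j-1}(P\mu_a)\circ\mu_b+\widetilde O(1/d).$$
By (G1), the term $a=0$ cancels $\mu_{j-1}$ up to a relative error $O(\sqrt{L/d})$. Thus $\varepsilon_j=\max_{1\le i\le j}\|\mu_i\|_\infty$ satisfies $\varepsilon_1=0$ and
$$\varepsilon_{j+1}\le(1+C\sqrt{L/d})\,\varepsilon_j+CL\varepsilon_j^2+\widetilde O(d^{-1/2}).$$
While $\varepsilon_j\le L^{-2}$, the first two terms total at most $(1+C/L)\varepsilon_j$. Induction gives $\varepsilon_j\lesssim d^{-1/2}$, which proves the first claim.

The law of $W$ is invariant under conjugation by diagonal sign matrices. Hence $\mathbb EU_j$ is diagonal, and $\|\mathbb EU_jx\|_4^4\lesssim1/(d^2s)$. Averaging over these signs also gives
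$$\mathbb E\big[\Lambda^4\|y_b\|_2^2\big]\le3\,\mathbb E\big[\Lambda^4\|H_b(x\circ x)\|_2^2\big]\lesssim1/s.$$
Apply the Gaussian inequality $\mathbb E|f-\mathbb Ef|^4\le C\,\mathbb E\|\nabla f\|_2^4$ to each coordinate. With (2.3), (G2) and $\|y_b\|_1\le\Lambda^2$, it yields
$$\mathbb E\|U_jx-\mathbb EU_jx\|_4^4\lesssim\sum_{b<j}\mathbb E\big[\Lambda^4\|Py_b\|_2^2\big]\lesssim\frac1{ds}+\frac1m.\qquad\square$$

For a fixed $s$-flat $x$ with $s\le m/d$, the regular matrices $W'$ satisfying
$$\|U_j(W')x\|_4^4\lesssim1/(ds),\qquad1\le j\le2L,\tag{2.4}$$
have probability at least $1/2$, by Markov's inequality. By Gaussian isoperimetry, except with probability $\exp(-8sL)$, one of them satisfies
$$\|W-W'\|_F^2\le32sL/d.\tag{2.5}$$
There are at most $(2m+1)^s$ vectors that are $s$-flat. We can therefore fix a regular $W$ such that *every* $s$-flat $x$ with $s\le m/d$ has a regular $W'$ satisfying (2.4) and (2.5). By Lemma 2.2, we may also require
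$$|\operatorname{tr}U_j|\lesssim\delta m,\qquad1\le j\le2L+1.\tag{2.6}$$

### 2.2. Restriction to a small set

Fix a set $S$ of at most $m/(3d^4)$ vertices. Enlarge it by repeatedly adding a vertex with at least three neighbours in the current set. By (G3), this stops after at most $|S|$ additions. The resulting set $V$ has at most $2|S|$ vertices, and each outside vertex has at most two neighbours in $V$.

By (G3), we can order $V$ so that each vertex has at most three later neighbours in $V$. Call these its *parents*. Put $R_{uv}=W_{uv}$ if $u$ is a parent of $v$, and $R_{uv}=0$ otherwise. Then $W=R+R^T$ on $V\times V$.

**Lemma 2.3.** *We have $\|R\|\le1+\widetilde O(\delta)$, and $\|R^j\|\le(5L/\sqrt d)^j$ for $j\ge L$.*

*Proof.* The columns of $R$ have $\ell_1$ norm at most $3L/\sqrt d$. So $\|R^j\|\le\sqrt m\,(3L/\sqrt d)^j$, which gives the second claim.

The diagonal entries of $RR^T$ are at most $1+\delta$. Form a multigraph on $V$ by joining two vertices once for each common child. Its degrees are at most $4d$. If $b$ vertices have at least two parents in a set of $a$ vertices, (G3) gives $2b\le3(a+b)/2$, so $b\le3a$. That set therefore spans at most $9a$ edges of the multigraph.

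Hence the multigraph has an orientation with outdegrees at most $18$, and its adjacency matrix has norm at most $2\sqrt{18\cdot4d}$. The off-diagonal part of $RR^T$ is bounded entrywise by $L^2/d$ times this matrix. $\square$

**Lemma 2.4.** *For $j\le2L$, on $\mathbb R^V$,*
$$(U_j)_{VV}=\sum_{a+b=j}(R^T)^aR^b+\widetilde O(\delta).$$

*Proof.* Let $x$ be $s$-flat and supported in $V$, with $s\le|V|$. We first show that
$$\|(U_{j+1}x-U_jRx)_J\|_2\lesssim\delta\qquad\text{if }|J|\le3s,\ 0\le j<2L.\tag{2.7}$$

Take $W'$ as in (2.4) and (2.5). Put $\Delta=W-W'$ and $w_b=U_b(W')x$. For $b\ge1$, Hölder's inequality gives $\|(w_b)_J\|_2\lesssim\delta$ whenever $|J|\le3s$.

Split such a $w_b$ at the magnitude $\delta/\sqrt s$. By (2.4), the large entries have Euclidean norm $\widetilde O(\delta)$, and $\|\Delta\|\le6$. Each row of $\Delta$ has at most $2d$ nonzero entries, so $\Delta$ maps the small entries to a vector of norm at most $\|\Delta\|_F\sqrt{2d}\,\delta/\sqrt s\lesssim\delta$. Thus $\|\Delta w_b\|_2\lesssim\delta$ for $b\ge1$, and (2.2) gives
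$$U_{j+1}x=w_{j+1}+U_j\Delta x+\widetilde O(\delta).$$

For (2.7), it remains to prove $\|\Delta x-Rx\|_2\lesssim\delta$. On the columns in $V$, write $\Delta=\Delta^\uparrow+\Delta^\downarrow$, where $\Delta^\uparrow$ keeps the entries $(u,v)$ with $u$ a parent of $v$. Likewise write $W=R+W^\downarrow$. Each row of $\Delta^\downarrow$ and of $W^\downarrow$ has at most three nonzero entries. Hence
$$\|\Delta^\downarrow x\|_2\le\sqrt{3/s}\,\|\Delta\|_F\lesssim\delta,\qquad\|W^\downarrow x\|_\infty\le3L/\sqrt{ds}.$$
The vector
$$\Delta^\uparrow x-Rx=W^\downarrow x-\Delta^\downarrow x-w_1$$
is supported on the at most $3s$ parents of the support of $x$. On that set, each term on the right has norm $\widetilde O(\delta)$. This proves (2.7).

For $2\le j\le2L$, consider the symmetric matrix
$$E_j=(U_j-U_{j-1}R-R^TU_{j-1}+R^TU_{j-2}R)_{VV}.$$
If $x'$ is $s'$-flat and supported in $V$, with $s'\le s$, then (2.7) gives
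$$x'^TE_jx=x'^T(U_jx-U_{j-1}Rx)-(Rx')^T(U_{j-1}x-U_{j-2}Rx)=\widetilde O(\delta).$$
By symmetry, the condition $s'\le s$ can be dropped. Sort the entries of a unit vector in $\mathbb R^V$ by decreasing magnitude, and cut them into blocks of sizes $s=1,2,4,\dots$. There are at most $L+1$ blocks, and each is a convex combination of $s$-flat vectors. Therefore $\|E_j\|\lesssim\delta$.

Finally, modulo $z^{2L+1}$,
$$(I-zR^T)\Big(\sum_jz^j(U_j)_{VV}\Big)(I-zR)=I+\sum_{j\ge2}z^jE_j.$$
Invert the outer factors and use $\|R^a\|\le2$ for $a\le2L$. $\square$

### 2.3. Proof of Proposition 2.1

Let $\tau=1+1/L$ and
$$M=\sum_{j=0}^{2L}\frac{\tau^{j+1}-\tau^{-j-1}}{\tau-\tau^{-1}}\,U_j.$$
This matrix does not depend on $S$. Lemmas 2.3 and 2.4 remain true after dividing $R$ by $\max(1,\|R\|)$, so assume $\|R\|\le1$. As $R$ is nilpotent, the matrix
$$H(z)=z^{-1}(I-zR)(I-zR^T)$$
is positive definite for $z>0$. Expand $H(z)^{-1}$ in powers of $z$. For $z\le\tau$, the terms of order above $2L+1$ sum to $\widetilde O(\delta)$ by Lemma 2.3. Lemma 2.4 then gives
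$$(\tau-\tau^{-1})M_{VV}=H(\tau)^{-1}-H(\tau^{-1})^{-1}+\widetilde O(\delta).$$
Moreover,
$$H(\tau^{-1})-H(\tau)=(\tau-\tau^{-1})(I-RR^T)\succeq0.$$
Hence $M_{VV}\succeq-\widetilde O(\delta)I$. Since $S$ was arbitrary, $Q_1=-M-I/(8L^2)$ satisfies
$$x^TQ_1x\le-\|x\|_2^2/(16L^2)\quad\text{whenever }\mathrm{Card}(x)\le m/(3d^4).$$

Now let $X=(2+\delta)I-W\succeq0$. By (2.6) and the recurrence for $U_j$,
$$M\bullet X/m=2-\tau-\tau^{-1}+\widetilde O(\delta)=-1/(\tau L^2)+\widetilde O(\delta).$$
Thus $Q_1\bullet X\ge m/(2L^2)$. We split variables as in [20]. With entrywise absolute values, put
$$Z=|X|+\mathrm{Diag}(|X|e),\qquad Y=\frac1{4e^TZe}\begin{bmatrix}Z+X&Z-X\\Z-X&Z+X\end{bmatrix}.$$
The matrix $Z$ is diagonally dominant, so $Y$ is feasible for DNN. Also $AYA^T=X/(e^TZe)$ and $e^TZe\lesssim m\sqrt d$. Since $\|Q_1\|\lesssim1$ and $d=L^c$, the matrix $Q_0=Q_1/\|Q_1\|$ has the required properties. $\square$

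## 3. Comparison of the DNN bound with arbitrary SDP relaxations

In this section, we first turn a DNN solution into a signed measure that looks positive to polynomials of low degree. We then show that no small SDP can exclude it.

### 3.1. A signed measure

Positive semidefinite and entrywise nonnegative matrices describe what sums of squares can certify near a vertex of the simplex. The next lemma is a quantitative form of this local obstruction, which is related to that of Scheiderer [15].

**Lemma 3.1.** *Let $Q_0\in\mathcal S^m$ satisfy $\|Q_0\|\le1$ and $v(\mathrm{DNN}(\widetilde Q_0))\ge\eta>0$, and let $p\ge2$ be an integer. There is a finitely supported signed measure $\nu$ of total variation $1$ on $\{y\in\mathbb R^{2m}:y\ge0,\ e^Ty\le1\}$ such that $\nu(y^T\widetilde Q_0y)\ge(\eta/p)^C$, and $\nu(P)\ge0$ for every polynomial*
$$P(y)=(1-e^Ty)^b\,y^\alpha f(y)^2,\qquad b\in\{0,1\},\quad\deg P\le p.\tag{3.1}$$

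*Proof.* Let $Y$ be optimal for DNN. By polarization, $Y=\sum_uc_uuu^T$ with $\sum_u|c_u|\le3$, where $u$ runs over the vectors $(e_i+e_j)/2$, including $i=j$.

Write $P_u(t)=P(tu)$ and $[P]_u=P_u''(0)/2$. For $P$ as in (3.1), put
$$S_u=\max_{[0,1]}P_u,\qquad Z_u=P_u(0)+\max(P_u'(0),0).$$
Let $\kappa=p^C$ be large enough to absorb all constants from Markov's polynomial inequality below. We claim that
$$\big|[P]_u-u^TBu\big|\le\kappa\sqrt{Z_uS_u},\tag{3.2}$$
where $B$ does not depend on $u$, and either $B\succeq0$ or $B\ge0$. Write $f(tu)=f_0+f_1t+f_2t^2+\cdots$.

- If $|\alpha|\ge2$, take $B=\nabla^2P(0)/2\ge0$. There is no error.
- If $\alpha=0$, then $[P]_u=f_1^2+2f_0f_2-2bf_0f_1$. Take $B=\nabla f(0)\nabla f(0)^T$. We have $f_0^2\le Z_u$, and $|f(tu)|\le\sqrt{2S_u}$ on $[0,1/2]$. Markov's inequality bounds $f_1$ and $f_2$ as required.
- If $y^\alpha=y_i$, take $B=0$. Either $P_u=0$ or $u_i\ge1/2$. In the latter case $[P]_u=u_i(2f_0f_1-bf_0^2)$ and $f_0^2\le2Z_u$. Apply Markov's inequality to $tf(tu)$, which is bounded by $2\sqrt{S_u}$ on $[0,1/2]$.

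This proves (3.2). In all cases $\sum_uc_uu^TBu=B\bullet Y\ge0$.

Set $\beta=\eta/(36\kappa)$ and $t_0=\beta^2/\kappa^3$. Taylor's formula and Markov's inequality give $Z_u\le2P_u(t_0)/t_0+\kappa t_0S_u$. Therefore
$$\kappa\sqrt{Z_uS_u}\le\beta S_u+\kappa^2Z_u/\beta\le2\beta S_u+2\kappa^5\beta^{-3}P_u(t_0).$$

Let $\mathcal G$ be the grid of spacing $1/(2p^2)$ in $[0,1]$. The supremum norm on $[0,1]$ of a polynomial of degree at most $p$ is at most twice its supremum norm on $\mathcal G$. So the functional
$$\nu_0(P)=\sum_uc_u[P]_u+\sum_u|c_u|\Big(4\beta\sum_{t\in\mathcal G}P_u(t)+2\kappa^5\beta^{-3}P_u(t_0)\Big)$$
is nonnegative on (3.1). For $P=y^T\widetilde Q_0y$, we have $|P_u(t)|\le t^2$, and thus $\nu_0(P)\ge\eta-18\beta\kappa=\eta/2$.

By Markov's inequality and the Hahn–Banach theorem, $[P]_u$ is represented in degree at most $p$ by a signed measure on $\mathcal Gu$ of total variation at most $\kappa$. Hence $\nu_0$ is represented by a measure of total variation at most $(p/\eta)^C$. Normalize it. $\square$

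### 3.2. A lifting lemma

Let $\Sigma$ be a set of $s$ symbols with the uniform measure. A function on $\Sigma^k$ has *degree at most $\ell$* if it is a sum of functions of at most $\ell$ coordinates. Consider finite sums
$$D=\sum_\alpha\nu_\alpha\chi_\alpha^{\otimes k},\qquad\sum_\alpha|\nu_\alpha|=1,\qquad\mathbb E\chi_\alpha=1,\qquad\tfrac12\le\chi_\alpha\le s.\tag{3.3}$$
For a table $\theta\in\Sigma^{k\times N}$ and $\omega\in\{1,\dots,N\}^k$, write $\theta_\omega=(\theta_{1,\omega_1},\dots,\theta_{k,\omega_k})$. We identify $\omega$ with the set of these $k$ cells.

**Lemma 3.2.** *Let $D$ be as in (3.3), with $\mathbb E[Dg^2]\ge0$ for all $g$ of degree at most $\ell$. Let $\Phi(\theta)$ and $\Psi(\omega)$ be positive semidefinite matrices of order at most $r$, with $\Phi(\theta)\bullet\Psi(\omega)\le1$ for all $\theta,\omega$. Suppose that $0<\varepsilon\le1/2$ and*
$$2^\ell\ge10^5r/\varepsilon^2,\qquad N\ge Ck^2s\,\varepsilon^{-1}\log(r/\varepsilon).$$
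*Then $\mathbb E_\theta[D(\theta_\omega)\,\Phi(\theta)\bullet\Psi(\omega)]\ge-3\varepsilon$ for some $\omega$.*

As in [11], we amplify a violation by a polynomial and then use random restriction. To avoid paying for $\|D\|_\infty$, we precondition by a matrix function $G$. We control the degree of $G^{-1}$ by the conjugation method of Combes and Thomas [5].

*Proof.* **Normalization.** Restrict to the range of $\mathbb E_\omega\Psi$ and apply a congruence, so that $\mathbb E_\omega\Psi=I$. Then $\operatorname{tr}\Phi(\theta)\le1$. At least half of all $\omega$ satisfy $\operatorname{tr}\Psi(\omega)\le2r$. Let $\mathbb E'$ denote the average over these. Put
$$D^+=\sum_\alpha|\nu_\alpha|\chi_\alpha^{\otimes k},\qquad F(\theta)=\mathbb E'D(\theta_\omega)\Psi(\omega),\qquad G(\theta)=I+\mathbb E'D^+(\theta_\omega)\Psi(\omega).$$
Then $J=G^{-1/2}FG^{-1/2}$ has spectrum in $[-1,1]$, and $\mathbb E\,\Phi\bullet G\le2$. Define a measure $\mu$ on $[-1,1]$ by
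$$\int\varphi\,d\mu=\mathbb E\operatorname{tr}\big(G^{1/2}\varphi(J)G^{1/2}\big).$$
Its mass is at most $3r$. Since $\Phi\preceq I$,
$$\mathbb E\,\Phi\bullet F\ge-2\varepsilon-\mu([-1,-\varepsilon)).$$
It suffices to derive a contradiction from $\mu([-1,-\varepsilon))>\varepsilon$.

**Amplification.** On matrix-valued functions of $\theta$, use the inner product $\langle a,a'\rangle=\mathbb E\,a\bullet a'$ and its norm. The functions $F$ and $G$ act by left multiplication. Put $\|a\|_G^2=\langle a,Ga\rangle$. Let
$$j=\lceil C\varepsilon^{-1}\log(r/\varepsilon)\rceil,\qquad a=(I-G^{-1}F)^j,\qquad Z=\|a\|_G^2=\int(1-t)^{2j}d\mu.$$
Then $Z\ge\varepsilon(1+\varepsilon)^{2j}\ge1$. The range $t>-\varepsilon/2$ contributes at most $3r(1+\varepsilon/2)^{2j}\le\varepsilon Z/8$ to $Z$. Hence
$$\langle a,Fa\rangle=\int t(1-t)^{2j}d\mu\le-\varepsilon Z/4.\tag{3.4}$$

**Degree estimate.** Let $a=\sum_Sa_S$ be the orthogonal (Efron–Stein) decomposition, indexed by sets of cells. Let $\lambda=1+1/(15k)$, and let $\mathcal L$ multiply each component $S$ by $\lambda^{|S|}$. Thus $\mathcal L$ is the tensor product over cells of $\mathcal L_1=I+(\lambda-1)(I-E)$, where $E$ averages one cell.

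For $\chi$ as in (3.3), the rank-one operator $\chi^{-1/2}E\chi^{1/2}$ and its adjoint have norm at most $\sqrt2$. So both $\chi^{-1/2}\mathcal L_1\chi^{1/2}$ and $\chi^{1/2}\mathcal L_1^{-1}\chi^{-1/2}$ are within $\frac52(\lambda-1)$ of the identity. If $X$ denotes multiplication by $\chi^{\otimes k}(\theta_\omega)$, it follows that
$$\|X^{-1/2}\mathcal LX\mathcal L^{-1}X^{-1/2}-I\|\le\exp(5k(\lambda-1))-1\le\tfrac12.$$
These operators act entrywise, so they commute with multiplication by $\Psi(\omega)^{1/2}$. Summing over $\alpha,\omega$ and applying Cauchy–Schwarz gives
$$\mathcal LG\mathcal L^{-1}=G^{1/2}(I+R_1)G^{1/2},\qquad\mathcal LF\mathcal L^{-1}=G^{1/2}(J+R_2)G^{1/2},$$
with $\|R_1\|,\|R_2\|\le1/2$. Hence $\mathcal LG^{-1}F\mathcal L^{-1}$ has norm at most $3$ with respect to $\|\cdot\|_G$. Since $\mathcal L$ fixes constants and $G\succeq I$,
$$\sum_S\lambda^{2|S|}\|a_S\|^2\le\|\mathcal La\|_G^2\le3r\cdot16^j.$$
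Also $\sum_S\|a_S\|^2\le Z$ and $2^j\ge3r$. Hölder's inequality gives
$$\sum_S\lambda^{2|S|/j}\|a_S\|^2\le32Z.\tag{3.5}$$

**Restriction.** Put
$$b_\omega=\sum_{|S\cap\omega|>\ell}a_S,\qquad H=\mathbb E'\langle b_\omega,D^+(\theta_\omega)\Psi(\omega)b_\omega\rangle.$$
When the cells outside $\omega$ are fixed, the entries of $\Psi(\omega)^{1/2}(a-b_\omega)$ have degree at most $\ell$ in $\theta_\omega$. The hypothesis on $D$ and Cauchy–Schwarz therefore give
$$\langle a,Fa\rangle\ge-2\sqrt{ZH}-H.\tag{3.6}$$

Splitting a function of one cell into its mean and the remainder shows that $\chi\preceq(1+1/k)(E+ks(I-E))$ as operators. Taking the tensor product over the cells of $\omega$,
$$\langle b_\omega,Xb_\omega\rangle\le3\sum_{|S\cap\omega|>\ell}(ks)^{|S\cap\omega|}\|a_S\|^2\le3\cdot2^{-\ell}\sum_S(2ks)^{|S\cap\omega|}\|a_S\|^2.$$
The coordinates of a uniform $\omega$ are independent, and $N\ge16k^2sj$. So
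$$\mathbb E'(2ks)^{|S\cap\omega|}\le2\exp(2ks|S|/N)\le2\lambda^{2|S|/j}.$$
With (3.5) and $\Psi(\omega)\preceq2rI$, we obtain $H\le384\,r2^{-\ell}Z\le0.004\,\varepsilon^2Z$. Then (3.6) contradicts (3.4). $\square$

### 3.3. The comparison theorem

**Theorem 3.3.** *Let $Q_0\in\mathcal S^m$ satisfy $\|Q_0\|\le1$ and $v(\mathrm{DNN}(\widetilde Q_0))\ge\eta$, where $0<\eta\le1/2$. Let $r\ge4$ and $h=(\eta^{-1}\log r)^{C_1}$, with $C_1$ a suitable absolute constant. There is an integer $q\le hm$ with the following property.*

*Let $x_1,\dots,x_q\in K$, and let $u:\mathbb R^n\to\mathbb R^q$ be linear with $ux_i=e_i$. Let $\Pi\in\mathbb R^{m\times q}$ have independent columns, uniform on $\Sigma=\{0,\pm e_1,\dots,\pm e_m\}$. Then every relaxation of size at most $r$ for $K$ satisfies*
$$\mathbb P\big[\mathrm{sdp}(u^T\Pi^TQ_0\Pi u)>1/h\big]\ge(2m+1)^{-h}.$$

*Proof.* Put $s=2m+1$ and $\ell=\lceil C\log(r/\eta)\rceil$. Lemma 3.1 with $p=3\ell$ gives $\nu$ with $\nu(y^T\widetilde Q_0y)\ge8\gamma$, where $\gamma$ is a fixed power of $\eta/\ell$. Put $k=\lceil2/\gamma\rceil$ and $\varepsilon=\gamma/48$. If the constant in $\ell$ is large, then $2^\ell\ge10^5(r+1)/\varepsilon^2$. Take the least $N$ allowed by Lemma 3.2 for order $r+1$, and put $q=kN$. For large $C_1$, we have $q\le hm$ and $h\ge k+16/\gamma$.

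For $y$ in the support of $\nu$, consider the law on $\Sigma$ that gives mass $y_i$ to $Ae_i$ and mass $1-e^Ty$ to $0$. Let $\pi_y$ be its average with the uniform law, and let $\chi_y$ be the density of $\pi_y$. Then $D=\int\chi_y^{\otimes k}d\nu(y)$ has the form (3.3).

Let $g$ have degree at most $\ell$. Its orthogonal decomposition under $\pi_y^{\otimes k}$ gives
$$\mathbb E_{\pi_y^{\otimes k}}g^2=\sum_{|S|\le\ell}\ \sum_{z\in\Sigma^S}\ g_S(z;y)^2\prod_{i\in S}\pi_y(z_i),$$
where each $g_S(z;y)$ is a polynomial in $y$ of degree at most $\ell$. This is a nonnegative combination of polynomials (3.1). Hence $\mathbb E[Dg^2]\ge0$.

For $z\in\Sigma^k$, put $\bar z=k^{-1}\sum_iz_i$ and $f(z)=\bar z^TQ_0\bar z\in[-1,1]$. The mean of $\pi_y$ is $Ay/2$, so
$$\mathbb E[Df]\ge(1-1/k)\,\nu(y^T\widetilde Q_0y)/4-1/k\ge\gamma/2.\tag{3.7}$$

Arrange the $q$ indices as a $k\times N$ array. The columns of $\Pi$ then form a uniform table $\theta$. Let $Q_\theta=u^T\Pi^TQ_0\Pi u$, and let $x_\omega\in K$ be the average of the $k$ points indexed by $\omega$. Then $x_\omega^TQ_\theta x_\omega=f(\theta_\omega)$.

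Let $\mathcal E=\{\theta:\mathrm{sdp}(Q_\theta)>\gamma/4\}$. We use the usual factorization argument [6]. Restrict the relaxation to the smallest face of the semidefinite cone containing its feasible set. It is strictly feasible there, so strong duality holds. For $\theta\notin\mathcal E$, it gives $B_\theta\succeq0$ and $b_\theta\ge0$ such that $\gamma/4-c_{Q_\theta}(Z)=B_\theta\bullet Z+b_\theta$ for all feasible $Z$.

Put $\Psi(\omega)=Z_{x_\omega}\oplus1$. Put $\Phi(\theta)=(B_\theta\oplus b_\theta)/2$ outside $\mathcal E$, and $\Phi(\theta)=0$ on $\mathcal E$. Then
$$\Phi(\theta)\bullet\Psi(\omega)=\mathbf 1_{\theta\notin\mathcal E}\,(\gamma/4-f(\theta_\omega))/2\le1.$$
Lemma 3.2, (3.7), $\mathbb ED\le1$ and $|D|\le s^k$ give
$$-\gamma/16\le-\gamma/8+s^k\,\mathbb P(\mathcal E).$$
So $\mathbb P(\mathcal E)\ge\gamma s^{-k}/16\ge s^{-h}$. Since $\gamma/4\ge1/h$, the theorem follows. $\square$

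## 4. SDP relaxations of $\mathrm{QP}_K(Q)$

In this section, we show that a large type-2 constant supplies the points required by Theorem 3.3, with $uK$ of small Gaussian width. Random signs then make the true optimum small. We end with the matching upper bounds.

### 4.1. The lower bound

We use two known results.

- *K-convexity* (Pisier [14, Theorem 2.5]). If $F(g)$ takes values in a normed space of dimension $n\ge2$, then the $L_2$ norm of $\sum_ig_i\,\mathbb E[g_iF]$ is at most $C\log n$ times that of $F$.
- *Restricted invertibility* (in the form of Spielman and Srivastava [16]). A nonzero matrix $H$ with $M$ columns has $\lfloor\|H\|_F^2/(4\|H\|^2)\rfloor$ columns forming a matrix whose least singular value is at least $\|H\|_F/(2\sqrt M)$.

**Lemma 4.1.** *If $T_K\ge C\log^2n$, there are points $x_1,\dots,x_t\in K$ and a linear map $u:\mathbb R^n\to\mathbb R^t$ such that*
$$ux_i=e_i,\qquad w(uK)\le\frac{C\sqrt t\,\log^2n}{T_K},\qquad\frac{T_K^2}{C\log^4n}\le t\le n.$$

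*Proof.* The number $T_K^2$ is the maximum of $\mathbb E\|X^{1/2}g\|_K^2$ over $X\in\mathrm{conv}\{xx^T:x\in K\}$. By Carathéodory's theorem, a maximizer equals $\sum_{i\le n^2}y_iy_i^T$ with $\sum_i\|y_i\|_K^2\le1$. Replace each nonzero $y_i$ by $k_i=\lceil n^2\|y_i\|_K^2\rceil$ copies of $y_i/\sqrt{k_i}$. This gives $M\le2n^2$ vectors with
$$\|y_i\|_K\le1/n,\qquad\mathbb E\Big\|\sum_ig_iy_i\Big\|_K^2=T_K^2.$$

Choose a dual-valued function $F$ of $L_2$ norm one that norms $\sum_ig_iy_i$. Put $y_i^*=\mathbb E[g_iF]$ and $u_0x=(y_i^*(x))_{i\le M}$. Then $H=[u_0y_1,\dots,u_0y_M]$ has trace $T_K$. By K-convexity,
$$w(u_0K)=\mathbb E\Big\|\sum_ig_iy_i^*\Big\|_*\le C\log n.$$

The singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $H$ sum to at least $T_K$. Hence $\sigma_j\ge T_K/(Cj\log n)$ for some $j$. On the other hand,
$$\sigma_1\le\sqrt2\max_{x\in K}\|u_0x\|_2\le Cw(u_0K)\le C\log n.$$
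The assumption on $T_K$ therefore forces $j\ge4$.

Choose a contraction $R$ such that $RH$ has exactly $j$ nonzero singular values, all equal to $\sigma_j$. Apply restricted invertibility to $RH$ to select $t=\lfloor j/4\rfloor$ indices, and put $x_i=ny_i\in K$ for these. The matrix with columns $Ru_0x_i$ has least singular value at least $\sigma_j\sqrt{j/8}$. It thus has a left inverse $R'$ of norm at most $C\sqrt t\,\log n/T_K$.

Put $u=R'Ru_0$. Then $ux_i=e_i$ and $w(uK)\le\|R'\|\,w(u_0K)$. The lower bound on $t$ follows because $\pm e_1\in uK$ gives $w(uK)\ge\sqrt{2/\pi}$. The $x_i$ are linearly independent, so $t\le n$. $\square$

The next lemma uses random signs to pass from sparse vectors to an arbitrary set. The idea comes from Krahmer and Ward [9].

**Lemma 4.2.** *Let $Q_0$ satisfy $\|Q_0\|\le1$ and (2.1), with $\eta m\ge1$. Let $\mathcal T\subset\mathbb R^m$ be bounded, and let $\zeta$ be uniform on $\{\pm1\}^m$. With probability at least $1-3\exp(-\eta^3m/C)$,*
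$$(\zeta\circ x)^TQ_0(\zeta\circ x)\le\frac{Cw(\mathcal T)^2}{\eta^4m}\qquad\text{for all }x\in\mathcal T.$$

*Proof.* Write $f(x)$ for the left side. Fix a unit vector $x=a+b$, where $a$ keeps the $s=\lfloor\eta m\rfloor$ entries of largest magnitude. Then $\|b\|_\infty\le s^{-1/2}$. By (2.1), $f(a)\le-\eta\|a\|_2^2$. The diagonal entries of $Q_0$ are at most $-\eta$, so $\mathbb Ef(b)\le-\eta\|b\|_2^2$.

The matrix $\mathrm{Diag}(b)Q_0\mathrm{Diag}(b)$ has spectral norm at most $1/s$ and Frobenius norm at most $s^{-1/2}$. Given the signs on the support of $a$, the cross term is a Rademacher sum whose coefficient vector has norm at most $2s^{-1/2}$. The Hanson–Wright and Hoeffding inequalities give $f(x)\le-\eta\|x\|_2^2/2$, except with probability $3\exp(-2c_1\eta^3m)$, where $c_1>0$ is absolute.

By Sudakov's inequality, $\mathcal T$ has a net of at most $\exp(c_1\eta^3m)$ points with radius $\varrho=Cw(\mathcal T)/\sqrt{\eta^3m}$. Take a union bound over the net. If $x$ is within $\varrho$ of a net point $x_0$, then
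$$f(x)\le-\tfrac\eta2\|x_0\|_2^2+2\varrho\|x_0\|_2+\varrho^2\le3\varrho^2/\eta.\qquad\square$$

*Proof of Theorem 1.2.* Put $\eta=(\log r)^{-c_0}$, where we may assume $c_0\ge1$. Let $h$ be as in Theorem 3.3, so $h$ is a fixed power of $\log r$. Every ratio is at least one. We may therefore assume that $T_K$ exceeds a sufficiently large fixed power of $\log r$.

Take $t$, $x_i$ and $u$ from Lemma 4.1, and let $m=\lfloor t/h\rfloor$. Then $2m+1\le r$, and $m$ exceeds any fixed power of $\log r$ needed below. Take $Q_0$ from Proposition 2.1 and $q\le t$ from Theorem 3.3. Keep only the first $q$ points and the first $q$ coordinates of $u$. This does not increase $w(uK)$. Put $Q=u^T\Pi^TQ_0\Pi u$.

The number $\|\Pi\|^2$ is the largest number of nonzero entries in a row of $\Pi$. For each row, this number is binomial with mean at most $h$. Hence $\|\Pi\|^2\le10h\log r$, except with probability $m\,r^{-10h}$.

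The matrices $\Pi$ and $\mathrm{Diag}(\zeta)\Pi$ have the same law. Apply Lemma 4.2, conditionally on $\Pi$, to $\mathcal T=\Pi uK$. Since $w(\mathcal T)\le\|\Pi\|\,w(uK)$ and $t\le2hm$, we get
$$v(\mathrm{QP}_K(Q))\le\frac{Ch\log r\cdot t\log^4n}{\eta^4m\,T_K^2}\le\frac{(\log r)^C}{T_K^2},\tag{4.1}$$
except with probability
$$m\,r^{-10h}+3\exp(-\eta^3m/C)<r^{-h}\le(2m+1)^{-h}.$$
By Theorem 3.3, for every relaxation of size at most $r$, some $Q$ satisfies both (4.1) and $\mathrm{sdp}(Q)>1/h$. $\square$

### 4.2. Tightness of the lower bound

The upper bounds use Gaussian rounding, in the spirit of [4, 12].

*Proof of Theorem 1.3.* (1) For $1\le p\le2$, the $\ell_p$ and Schatten $p$-norms have cotype-2 constant bounded by an absolute constant [17], and so do their subspaces. Kwapień's theorem [10] bounds the distance of a norm from a Euclidean norm by the product of its type-2 and cotype-2 constants. So there is an ellipsoid $\mathcal E=\{x:x^TBx\le1\}$ with $K\subseteq\mathcal E\subseteq CT_K\,K$. The relaxation $\{X\succeq0:B\bullet X\le1\}$ is exact for $\mathcal E$, and hence has ratio at most $CT_K^2$ for $K$.

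(2) First let the norm be symmetric. Put $\varphi(k)=\|e_1+\dots+e_k\|_K$, and let $x_k^*$ be the $k$th largest magnitude in $x$. For $j\le k$, split $k$ coordinates into at most $2k/j$ blocks of size at most $j$. The type inequality and Jensen's inequality give $\varphi(k)^2\le\pi T_K^2(k/j)\varphi(j)^2$. Every $x\in K$ has $x_j^*\le1/\varphi(j)$, so
$$\sum_{j\le k}(x_j^*)^2\le b_k:=\frac{CT_K^2\,k\log n}{\varphi(k)^2}.$$
Require that $X\succeq0$ and that, for each $k$, the $k$ largest diagonal entries of $X$ sum to at most $b_k$. This is a relaxation of polynomial size.

Let $X$ be feasible and $\xi\sim N(0,X)$. All but at most $k-1$ entries of $\xi$ have variance at most $b_k/k$. Therefore
$$\mathbb E(\xi_{2k-1}^*)^2\le C\,b_k\log n/k.\tag{4.2}$$
Also $\|\xi\|_K\le2\sum_{k=1,2,4,\dots}\varphi(k)\,\xi_{2k-1}^*$. Thus $\mathbb E\|\xi\|_K^2\le CT_K^2\log^4n$, and
$$Q\bullet X=\mathbb E\,\xi^TQ\xi\le v(\mathrm{QP}_K(Q))\,\mathbb E\|\xi\|_K^2.$$

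For a unitarily invariant norm, let $x_k^*$ denote singular values, and let $\varphi(k)$ be the norm of an orthogonal projection of rank $k$. Impose the bound $b_k$ on the sum of the $k$ largest eigenvalues of each of $\mathbb E\,\xi\xi^T$ and $\mathbb E\,\xi^T\xi$. Both matrices are linear in $X$, so these are SDP constraints of polynomial size. Project $\xi$ on the left and right away from their $k-1$ leading eigenvectors. This changes $\xi$ by a matrix of rank at most $2k-2$. The norm bound for matrix Gaussian series [18] then gives (4.2), and the rest is unchanged. $\square$

*Proof of Corollary 1.4.* In each case $K$ lies between the Euclidean balls of radii $\beta^{-1/2}$ and $1$. So the eigenvalue bound has ratio at most $\beta$. For the lower bound, test the type inequality on the coordinate vectors, on $\lfloor n/k\rfloor$ disjointly supported unit vectors with $k$ equal entries, and on the diagonal matrix units, respectively. This gives $T_K^2\ge\beta/\pi$, and Theorem 1.2 applies. $\square$

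**Remark 4.3.** Some power of $\log r$ is necessary in Theorem 1.2. Split the coordinates into $t$ nearly equal blocks $x^{(i)}$. The $\ell_1$ ball is covered by the ellipsoids $\sum_i\|x^{(i)}\|_2^2/v_i\le1$, where the $v_i$ are positive multiples of $1/t$ with sum at most $2$. This discretizes the variational formula of [13]. There are at most $4^t$ such ellipsoids, and $\|x\|_1^2\le2\lceil n/t\rceil$ on each. The convex hull of their exact relaxations has size at most $4^tn+1$ and ratio at most $2\lceil n/t\rceil$.

## 5. Conclusion

For every norm, the squared type-2 constant limits all SDP relaxations whose feasible set is independent of the objective, up to a power of the logarithm of their size. This limit is attained, up to logarithmic factors, for symmetric norms, unitarily invariant norms, and sections of $\ell_p$ and Schatten balls with $p\le2$. In particular, for any constraint $\|Hx\|_1\le1$ with $H$ injective, no such relaxation of size $\exp(n^{o(1)})$ improves on the best enclosing ellipsoid by a polynomial factor.

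Three questions remain. We have not determined the best exponent $C$. We do not know whether Theorem 1.2 is sharp for every norm whose ball has a small semidefinite representation. Finally, the theorem does not cover algorithms that adapt their constraints to $Q$, so it leaves open whether QPL1($Q$) has a polynomial-time $n^{1-c}$-approximation for some $c>0$.
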